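# The Double Oracle Algorithm Has No Computable Iteration Bound in Zero-Sum Games with One Looping State

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Sandholm (2024) showed that the double oracle algorithm can take exponentially many iterations in acyclic stochastic games. We show that allowing a single self-loop removes every computable bound. From any two-counter machine we construct an undiscounted zero-sum game with one nonterminal state and a pure stationary equilibrium. As in their model, players observe the state but not each other's actions. Started from a specified stationary policy with exact oracles, double oracle meets no ties and simulates one machine step per iteration. Its Nash gap exceeds 1/6 until the machine halts, so termination is undecidable at constant accuracy. In discounted games the same construction makes exact termination undecidable, whereas every positive accuracy is reached within a computable number of iterations.

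## 1 Introduction

The *double oracle algorithm* (McMahan et al., 2003) solves a zero-sum game by repeatedly solving a restricted game and enlarging it with best responses. It underlies policy-space response oracles (Lanctot et al., 2017). The usual proof that it terminates is a counting argument: there are finitely many pure policies, and every iteration finds a new one.

Zhang and Sandholm (2024) showed that the count can be exponential, even when the game has a pure equilibrium. Several of their games are finite automata that compare two bitstrings. All are acyclic, so each state is visited at most once. The stochastic games of Shapley (1953) and the recursive games of Everett (1957) allow play to return to a state. We ask how far the lower bounds extend when acyclicity is dropped and the rest of the model is kept.

We show that they extend past every computable function. One nonterminal state suffices, so the game is a matrix game that is replayed with a probability depending on the actions chosen. With exact oracles and a specified stationary initial policy, double oracle on such a game can simulate any two-counter machine (Theorem 3.2). Without discounting, the Nash gap stays above a constant throughout the simulation.

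The game itself is trivial to solve, since an action that ends play immediately is optimal. Every policy in the run has a finite description, and every iteration is computable. There are also no ties through which an adversary could steer the run. The arithmetic is done by Bayes' rule. A best response waits until the odds between the opponent's possible policies cross a threshold, and this waiting time is, up to rounding, a prescribed multiple of the previous one.

To our knowledge, the exponential bounds above were the strongest known for double oracle in finite-state games without adversarial tiebreaking. Table 1 summarizes our results.

## 2 Preliminaries

We use the two-player zero-sum *partially-observable stochastic games* (POSGs) of Zhang and Sandholm, without the acyclicity requirement. A game has finitely many states, actions and observations. In each round, each player receives an observation determined by the state, and the two act simultaneously. Their actions determine the distribution of the next state. Each terminal state gives P1 a reward in $[-1,1]$ and P2 its negative. Infinite play gives reward $0$.

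A *pure policy* maps sequences of observations to actions. It is *stationary* if it depends only on the current observation. We identify policies that earn the same payoff against every opponent. We write $V(\mu_1,\mu_2)$ for P1's expected reward under mixed policies $\mu_1,\mu_2$. The *Nash gap* of a profile is the largest gain available to one player by deviating.

We use three special cases.

1. A game is *fully observable* if the observation is the state. The opponent's actions are not separately observed.
2. A game is *$\gamma$-stopping* if every round ends play with probability at least $1-\gamma$. We call the case $\gamma<1$ *discounted*. The case $\gamma=1$ is no restriction.
3. A game is *symmetric* if the players have the same policies and $V(\pi,\pi')=-V(\pi',\pi)$.

A *two-counter machine* is a finite program acting on two nonnegative integers. An instruction either increments a counter and jumps, branches on whether a counter is zero and decrements it if it is not, or halts. It is undecidable whether a given machine halts from zero counters. There is also a fixed machine for which halting from given counter values is undecidable (Minsky, 1967).

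### 2.1 The Double Oracle Algorithm

The algorithm takes a tolerance $\varepsilon\ge0$ and keeps a *population* of pure policies for each player, initially one each. An iteration has three steps.

1. Compute a *meta-Nash equilibrium* $(\mu_1,\mu_2)$, that is, an equilibrium of the game restricted to the populations.
2. If its Nash gap in the full game is at most $\varepsilon$, stop.
3. Otherwise, add to each population a pure best response to the opponent's part of $(\mu_1,\mu_2)$.

A run is *$\delta$-approximate* if each $\mu_i$ only guarantees the value of the restricted game to within $\delta$, and each response is only within $\delta$ of optimal. Runs are exact unless stated otherwise.

Our games are symmetric, and the two populations will always coincide. We identify meta-Nash equilibria using the following standard fact.

**Lemma 2.1.** *In a finite symmetric zero-sum game, let $\mu$ be supported either on one policy or on three policies whose mutual payoffs are not all zero. Suppose that against $\mu$, every policy in the support earns $0$ and every other policy earns a negative amount. Then $\mu$ is the only optimal strategy.*

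*Proof.* The value is $0$, and $\mu$ guarantees it. An optimal $\nu$ earns at least $0$ against $\mu$, so its support lies within that of $\mu$. It earns at least $0$ against each policy in that support, and the $\mu$-average of these payoffs is $0$, so they all vanish. Thus $\nu$ lies in the kernel of the payoff matrix restricted to the support. That kernel is one-dimensional. ∎

## 3 Main Results

| | Fully observable | Nonterminal states | Discounted | Oracles | $\varepsilon$ | Iterations |
|---|---|---|---|---|---|---|
| Theorem 3.1 | no | finitely many | no | error $1/10$ | $1/2$ | $T+2$ |
| Theorem 3.2 | yes | $1$ | no | exact | any in $[0,1/6]$ | $T+5$ |
| Theorem 3.2 | yes | $1$ | yes | exact | $0$ | $T+5$ |
| Proposition 3.6 | either | finitely many | yes | exact | any positive | computably bounded |

*Table 1. Here $T\le\infty$ is the running time of an arbitrary machine. The first three rows use a specified initial policy, have a pure equilibrium, and assume nothing about tiebreaking.*

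We begin with an easy extension of Zhang and Sandholm's bigger-number game. It uses the classical fact that a finite automaton can check one step of a Turing machine.

**Theorem 3.1.** *From a Turing machine that runs for $T\le\infty$ steps on blank input, one can compute a symmetric zero-sum POSG with a pure equilibrium, and an initial policy, such that every $1/10$-approximate run from that policy with $\varepsilon=1/2$ takes $T+2$ iterations.*

*Proof.* Take the machine to have a single one-way tape, and write its configuration after $t$ steps as a string $C_t$ of length $t+1$. The *successor* of a well-formed nonhalting configuration is obtained by appending a blank and performing one step.

The players observe nothing. Each either quits in the first round or spells out a string, which may be infinite or end with an end marker. Payoffs are as follows.

- Between two strings, the longer wins $1/2$, or $1$ if it is the successor of the other. Equal lengths draw.
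- Quitting wins $1$ against a finite string containing a halting state, and $1/2$ against any other finite string. It draws otherwise.

A finite automaton reading both action sequences in parallel implements these payoffs. Quitting is an equilibrium.

Start from $C_0$, and suppose the population is $C_0,\dots,C_t$. Every older string loses at least $1/2$ to $C_t$, so both meta-strategies put weight at least $0.8$ on $C_t$. Exactly one policy earns $1$ against $C_t$: its successor, or quitting if $t=T$. That policy earns at least $0.9$ against either meta-strategy, and every other policy earns at most $0.6$. It is therefore added, and the gap is at least $0.9$.

Once quitting is in the population, it receives weight at least $0.8$ for the same reason. Both best-response values are then at most $0.2$, so the gap is at most $0.4$. ∎

This example has two drawbacks.

1. *Hidden states.* It relies on partial observability, under which even single-agent planning is undecidable (Madani et al., 2003).
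2. *A large state space.* The transition graph contains a checker for the machine.

Our main theorem removes both, at the price of requiring exact oracles.

**Theorem 3.2.** *Fix $\gamma\in(0,1]$ with $\sqrt\gamma$ rational. Suppose a two-counter machine with $k$ instructions runs for $T\le\infty$ steps from zero counters. From the machine one can compute a symmetric, zero-sum, fully-observable, $\gamma$-stopping game with one nonterminal state and $O(k)$ actions, and a stationary policy $\pi^0$, with the following properties.*

- *The game has a pure stationary equilibrium. Its probabilities and rewards come from a finite set of rationals depending only on $\gamma$.*
- *Exact double oracle with $\varepsilon=0$, started from $\pi^0$ for both players, takes exactly $T+5$ iterations. Every meta-Nash equilibrium is unique, as is every best response added.*
- *If $\gamma=1$, each player's best response gains more than $1/6$ in every nonfinal iteration. The run is then the same for every $\varepsilon\le1/6$.*

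*Proof.* We define the game, prove two lemmas describing one iteration, and then trace the run.

**The machine.** Following Minsky (1967) and Conway (1972), we store both counters in one integer. If they equal $u$ and $v$ after $t$ steps, the *register* is
$$N_t=7\cdot13^t\cdot2^u3^v .$$
The residue $j=N_t\bmod6$ reveals which counters are zero. A *control state* $\sigma$ consists of an instruction and a *phase* in $\mathbb Z_3$, which increases by one at every step.

For nonhalting $\sigma$, the pair $(\sigma,j)$ determines the next control state and a multiplier
$$p\in P=\{13,\ 26,\ 39,\ 13/2,\ 13/3\}.$$
The next register value is the integer $pN_t$. For halting $\sigma$, put $p=13$. The factor $13$ ensures that $\lfloor N_t/6\rfloor$ strictly increases.

**Constants.** Let $\eta=1/1000$ and $\Lambda=2^{-L}$, where $L$ is chosen below. For $p\in P$ and $j\in\{0,\dots,5\}$, define
$$\rho=\sqrt{\Lambda/\gamma},\qquad \kappa_p=\Lambda^{1/(p-1)},\qquad x_{p,j}=\kappa_p^{\,p(1+j/6)-23/12},\qquad \xi_{p,j}=\kappa_p^{(11-2j)/12}.$$
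Since $p-1\ge10/3$, every $x_{p,j}$ is at most $\Lambda^{29/40}$ and every $\xi_{p,j}^2$ is at least $\Lambda^{22/40}$. Take $L$ large enough, and divisible enough, that all these numbers are rational and
$$\rho\le\eta,\qquad \xi_{p,j}\le\kappa_p^{1/12}\le\eta,\qquad x_{p,j}\le\eta\,\xi_{p',j'}^2 \tag{1}$$
for all $p,j,p',j'$. The choice of $L$ depends only on $\gamma$. Let $\Xi$ be the set of the numbers $\xi_{p,j}$, of which there are at most thirty.

**Actions.** The actions are *wait* $\mathsf w$, *quit* $\mathsf q$, three *probes* $e_0,e_1,e_2$ indexed by $\mathbb Z_3$, and the *labels*. A label is a triple $b=(\sigma,j,\xi)$ consisting of a control state, a residue, and an element of $\Xi$. There is one further label $b_0=(\sigma_0,1,0)$, where $\sigma_0$ is the initial control state.

For a label $b=(\sigma,j,\xi)$ with multiplier $p$, write
$$\xi(b)=\xi,\qquad \kappa(b)=\kappa_p,\qquad x(b)=x_{p,j}.$$
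The label has the phase of $\sigma$, and is *halting* if $\sigma$ is. A nonhalting label has six *successors* $(\sigma',j',\xi_{p,j'})$, where $\sigma'$ is the next control state and $j'\in\{0,\dots,5\}$.

**Payoffs.** Define an antisymmetric function $r$ on action pairs by the table below, in which $b$ is a label of phase $\varphi$. Entries not determined by the table or by antisymmetry are $0$.

| Pair $(a,a')$ | $r(a,a')$ |
|---|---|
| $(e_i,e_{i+1})$ | $4$ |
| $(\mathsf w,b)$ | $2$ |
| $(b,e_\varphi)$ | $3-\xi(b)^2/2$ |
| $(b,e_{\varphi+1})$ | $4x(b)$ |
| $(b,e_{\varphi+2})$ | $-8x(b)$ |
| $(b',b)$, with $b'$ a successor of $b$ | $2\xi(b')$ |
| $(\mathsf q,b)$, with $b$ halting | $3$ |
| $(\mathsf q,e_i)$, and $(\mathsf q,b)$ with $b$ nonhalting | $1/2$ |

The phases prevent two labels from being successors of each other, so this is consistent. Define a symmetric function $c$ by
$$c(\mathsf w,\mathsf w)=1,\qquad c(\mathsf w,b)=\rho\,\kappa(b)\ \text{ for labels } b,\qquad c(\mathsf q,\cdot)=0,$$
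and $c=\rho$ on all remaining pairs.

After actions $(a,a')$, play returns to the nonterminal state with probability $\gamma c(a,a')$. Otherwise it ends, with reward $r(a,a')/\big(5(1-\gamma c(a,a'))\big)$, or $0$ for the pair $(\mathsf w,\mathsf w)$. These rewards lie in $[-1,1]$.

With one nonterminal state, a pure policy is an infinite word of actions, of which anything after a $\mathsf q$ is irrelevant. For words $v,v'$ we have $V=W/5$, where
$$W(v,v')=\sum_{i\ge1}\gamma^{i-1}\Big(\prod_{l<i}c(v_l,v'_l)\Big)\,r(v_i,v'_i).$$
The rows of $r$ indexed by $\mathsf w$ and $\mathsf q$ are nonnegative. Hence every word using only these two actions is optimal. In particular, quitting at once is a pure stationary equilibrium.

Write $E_i=e_i^\infty$. For $N\ge6$ and a label $b$ whose residue is $N\bmod6$, define
$$z(b,N)=\mathsf w^{\,n-1}b^\infty,\qquad n=\lfloor N/6\rfloor .$$
This policy stores the quotient of $N$ by $6$ in its waiting time and the remainder in its label.

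**Lemma 3.3.** *Let the population consist of $E_0,E_1,E_2$, a policy $z=z(b,N)$, and finitely many policies $z(\hat b,\hat N)$ with $\lfloor \hat N/6\rfloor<n=\lfloor N/6\rfloor$. Let $\varphi$ be the phase of $b$, and put $y=x(b)(\gamma\rho)^{n-1}$. In the unique meta-Nash equilibrium, both players use*
$$\mu=\frac{z+2yE_{\varphi+1}+yE_{\varphi+2}}{1+3y}.$$

*Proof.* Put $D=1/(1-\gamma\rho)$. Summing geometric series gives
$$W(z,E_{\varphi+1})=4yD,\qquad W(z,E_{\varphi+2})=-8yD,\qquad W(E_{\varphi+1},E_{\varphi+2})=4D.$$
It follows that each policy in the support earns $0$ against $\mu$. For the remaining probe,
$$(1+3y)\,W(E_\varphi,\mu)=D(\gamma\rho)^{n-1}\big(-3+\xi(b)^2/2+4x(b)\big)<0.$$

Now let $\hat z=\mathsf w^{\hat n-1}\hat b^\infty$ with $\hat n<n$. Against $z$, its first nonzero term is $-2\gamma^{\hat n-1}$, and the later terms total at most $5\eta\gamma^{\hat n-1}$. Against each probe it earns at most $5\gamma^{\hat n-1}$. Since $y\le\eta$,
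$$(1+3y)\,W(\hat z,\mu)\le\gamma^{\hat n-1}(-2+20\eta)<0.$$
Lemma 2.1 now applies. ∎

**Lemma 3.4.** *The best response to $\mu$ is unique and has $W$-payoff at least $2\gamma^{n-1}/(1+3y)$.*

- *If $b$ is nonhalting with multiplier $p$, the best response is $z(b',pN)$, where $b'$ is the successor of $b$ with residue $pN\bmod6$.*
- *If $b$ is halting, the best response is $\mathsf w^{n-1}\mathsf q$.*

*Proof.* Let $g(a)=2r(a,e_{\varphi+1})+r(a,e_{\varphi+2})$. From the table, $|g|\le8$ and $g(\mathsf w)=0$. Moreover,
$$g(a)=6-\xi(a)^2+4x(a)\ \text{ for labels } a \text{ of phase }\varphi+1,\qquad g(a)\le4\ \text{ for all other } a. \tag{2}$$
A best response is a word $v$ maximizing
$$J(v)=(1+3y)\,W(v,\mu)=\sum_{i\ge1}\gamma^{i-1}\big(Z_i\,r(v_i,z_i)+S_i\,g(v_i)\big).$$
Here $Z_i=\prod_{l<i}c(v_l,z_l)$. Also, $S_i=y\rho^{i-1}$ unless $v$ quits before round $i$, in which case $S_i=Z_i=0$. Waiting forever gives $J(\mathsf w^\infty)\ge2\gamma^{n-1}$, which proves the payoff bound.

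*Step 1: rounds before $n$.* Suppose $v$ does not wait in some round before $n$. No action earns a positive $r$ against $\mathsf w$, and $Z_n\le\rho$. Thus the terms involving $Z_i$ total at most $5\eta\gamma^{n-1}$. Those involving $S_i$ total at most $8y/(1-\rho)\le9\eta\gamma^{n-1}$. So $v$ is strictly worse than $\mathsf w^\infty$.

If $b$ is halting, consider the words that wait until round $n$. Quitting in that round gives $J\ge3\gamma^{n-1}$. Any other action gives $J\le(2+14\eta)\gamma^{n-1}$, by the same estimates. This proves the halting case, and we assume from now on that $b$ is nonhalting.

*Step 2: the odds.* Write $N=6n+j$, $pN=6m+j'$ and $\kappa=\kappa_p$, with $j,j'\in\{0,\dots,5\}$. Note that $m>n$. Suppose $i\ge n$ and $v$ waits in all rounds before $i$. Then $Z_i=(\rho\kappa)^{i-n}$. Using $\gamma\rho^2=\Lambda=\kappa^{p-1}$ and the definition of $x(b)$,
$$\frac{Z_i}{S_i}=\frac{\kappa^{i-n}}{x(b)\,\Lambda^{n-1}}=\kappa^{\,i-pN/6+11/12}=\kappa^{\,i-m+(11-2j')/12}. \tag{3}$$
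By (1), this ratio is at least $1/\eta$ when $n\le i<m$. At $i=m$ it equals
$$X:=\xi_{p,j'}=\xi(b')\le\eta .$$
So the odds fall below $1$ exactly in round $m=\lfloor pN/6\rfloor$, and the value at which they land records the remainder $j'$.

*Step 3: rounds $n$ to $m-1$.* Suppose the first action of $v$ other than $\mathsf w$ occurs in a round $i$ with $n\le i<m$. Measure the terms of $J$ from round $i$ onward in units of $\gamma^{i-1}Z_i$. For $\mathsf w^\infty$ they total at least $2$. For $v$ we have $r(v_i,b)\le1/2$. Its later $Z$-terms total at most $5\eta$, and its $S$-terms total at most $9\eta$ by (3). So $v$ is again strictly worse than $\mathsf w^\infty$.

*Step 4: rounds from $m$ onward.* It remains to compare words that wait in all rounds before $m$. We have $c(\cdot,b)\le\rho$, so $Z_i/S_i\in[0,X]$ for all $i\ge m$ with $S_i>0$. Such a round contributes $\gamma^{i-1}S_i\,h(v_i,Z_i/S_i)$, where
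$$h(a,Y)=Y\,r(a,b)+g(a).$$
Playing $b'$ forever keeps the ratio at $X$, and in every round gives
$$h^*:=h(b',X)=6+X^2+4x(b').$$

We claim that $h(a,Y)\le h^*$ for all $Y\in[0,X]$, strictly if $a\ne b'$. Since $h$ is affine in $Y$, it suffices to check the endpoints. At $Y=0$, (1) and (2) give $g(a)\le6+4\eta X^2<h^*$ for every $a$. At $Y=X$ and $a\ne b'$, there are three cases.

- If $a$ is not a label, then $h(a,X)\le2\eta+4<h^*$.
- If $a$ is a label but not a successor of $b$, then $r(a,b)\le0$, so $h(a,X)\le g(a)<h^*$.
- If $a$ is another successor of $b$, then
$$h(a,X)=6+X^2-\big(X-\xi(a)\big)^2+4x(a).$$
The numbers $X$ and $\xi(a)$ differ by a factor of at least $\kappa^{-1/6}\ge2$. Hence $(X-\xi(a))^2\ge X^2/4>4x(a)$, and $h(a,X)<h^*$.

This proves the claim. The weights $S_i$ do not depend on $v$ until it quits, and $h^*>0$. Therefore $\mathsf w^{m-1}(b')^\infty=z(b',pN)$ is the unique maximizer. ∎

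**The run.** Let $\pi^0=E_2$. Against a mixture of probes, every action except $\mathsf q$ has the same continuation probability. So if one such action has a positive expected $r$ that exceeds that of every other action, repeating it forever is the unique best response. This observation and Lemma 2.1 determine the first three iterations.

1. The meta-Nash strategy is $E_2$, and $E_1$ is added.
2. The meta-Nash strategy is $E_1$, and $E_0$ is added.
3. The meta-Nash strategy is uniform on the probes. The sum $\sum_i r(a,e_i)$ equals $3-\xi(a)^2/2-4x(a)$ for a label $a$, and is at most $3/2$ otherwise. By (1), its unique maximizer is $b_0$. So $b_0^\infty=z(b_0,7)$ is added.

By induction using Lemmas 3.3 and 3.4, the newest policy at the start of iteration $t+4$ is $z(b_t,N_t)$, where $b_t$ carries the machine's control state after $t$ steps. In all these iterations the best response earns a positive amount, while the meta-Nash profile earns $0$. Thus the algorithm does not stop in any of them.

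If $T<\infty$, iteration $T+4$ adds $\mathsf w^{n-1}\mathsf q$ with $n=\lfloor N_T/6\rfloor$. Against each earlier policy, all of its terms in $W$ are nonnegative and at least one is positive. It is therefore the unique meta-Nash strategy in iteration $T+5$. It is also optimal in the full game, so the algorithm stops.

Finally, let $\gamma=1$, and recall that $V=W/5$. Each player's gain is at least $4/5$ in the first two iterations, at least $(3-4\eta)/15$ in the third, and at least $2/(5(1+3\eta))$ in every later nonfinal iteration. All three exceed $1/6$. This completes the proof of Theorem 3.2. ∎

**Corollary 3.5.** *Consider exact double oracle on symmetric, zero-sum, $\gamma$-stopping games with rational data, one nonterminal state, and a pure stationary equilibrium. Fix either $\gamma=1$ and $\varepsilon\in[0,1/6]$, or $\gamma\in(0,1)$ with $\sqrt\gamma$ rational and $\varepsilon=0$. The following hold under every tiebreaking rule.*

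1. *Given a game and a stationary initial policy, it is undecidable whether the algorithm terminates.*
2. *No computable function of the game's description bounds the length of the terminating runs from stationary initial policies.*
3. *There is one fixed game in which termination from a given population of four policies, each an eventually constant word, is undecidable.*

*Proof.* Part 1 follows from Theorem 3.2 and the halting problem. A bound as in part 2 would give a computable bound on the running time of every halting two-counter machine. For part 3, build the game from Minsky's fixed machine. Start from $E_0,E_1,E_2$ and $z(b,N)$, where $N$ encodes the input and $b$ carries the initial control state. Lemmas 3.3 and 3.4 then give the same simulation. ∎

The corollary leaves out the case of discounting together with $\varepsilon>0$. A standard truncation argument shows that it must.

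**Proposition 3.6.** *Let $\gamma<1$ and $\varepsilon>0$, and choose $H$ with $2\gamma^H\le\varepsilon$. Consider a $\gamma$-stopping zero-sum POSG in which each player's pure policies have at most $M$ distinct restrictions to the first $H$ rounds. Exact double oracle stops within $2M$ iterations.*

*Proof.* Two policies that agree in the first $H$ rounds have payoffs within $2\gamma^H\le\varepsilon$ of each other against every opponent. No member of a population gains against the meta-Nash equilibrium. So a response that gains more than $\varepsilon$ has a restriction not yet present in that population. This can happen at most $M-1$ times for each player. ∎

## 4 Discussion and Related Work

### 4.1 Bigger-Number Games and Tiebreaking

The contest in which the player who waits longer wins is adapted from the weak bigger-number game of Zhang and Sandholm (2024). If their game is rolled into a loop, an adversary can answer $1^n0^\infty$ with $1^{n+1}0^\infty$ forever. Mere nontermination is therefore easy under adversarial ties, although the equally good response $1^\infty$ would end the run. In Theorem 3.2, the probes make waiting forever strictly suboptimal and single out one finite waiting time.

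Zhang and Sandholm also propose *$\alpha$-double oracle*, which adds a response only if it gains at least $\alpha$. Our undiscounted run is unchanged for all $\alpha\le\varepsilon\le1/6$. Other modifications escape some of their examples: Dziwoki and Horčík (2025) perturb the best responses, and Li and Huang (2026) use meta-strategies with full support. Theorem 3.2 does not cover those two variants.

### 4.2 Convergence in Infinite Games

Adam et al. (2021) prove that double oracle reaches every positive accuracy in compact games with continuous payoffs. Proposition 3.6 is a quantitative version of this for discounted games. When $\gamma=1$ and the machine runs forever, our policies converge letter by letter to $\mathsf w^\infty$, yet each beats its predecessor by a constant. Continuity therefore fails. Assos et al. (2023) bound a variant of double oracle in terms of the fat-threshold dimension, which our waiting contest makes infinite at constant scale.

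Every policy in the run of Theorem 3.2 ends play with probability one against every opponent. The reward assigned to infinite play thus has no effect on the run.

### 4.3 Computation by Iterative Algorithms

Predicting the simplex method is PSPACE-complete (Fearnley and Savani, 2015), and predicting value iteration with a horizon given in binary is EXPTIME-complete (Balaji et al., 2019). Value and strategy iteration can need doubly exponentially many steps in concurrent reachability games (Hansen et al., 2010). Closest in spirit, Andrade et al. (2023) show that continuous-time replicator dynamics in general matrix games is Turing complete. Our result concerns a discrete algorithm, zero-sum games, and the algorithm's own stopping test.

Two ingredients of Lemma 3.4 have classical antecedents. Comparing integers through geometrically decaying probabilities goes back to Freivalds (1981). The payoff $2X\xi-\xi^2$, which makes the responder report the remainder, is the quadratic scoring rule of Brier (1950).

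## 5 Conclusions and Future Research

Allowing one self-loop takes the worst case of exact double oracle beyond every computable bound, in fully-observable games and without ties. This holds at constant accuracy in undiscounted games and at zero tolerance in discounted ones. It does not change the known bounds for acyclic games. We leave three questions.

- The best responses in Theorem 3.2 are unique by margins that shrink rapidly, and the construction needs exact relations among its probabilities. Can a fully-observable game tolerate constant oracle error, as Theorem 3.1 does with hidden states?
- If the players also observe each other's actions, best responses are undetermined off the path of play. Is termination still undecidable under every tiebreaking rule?
- What is the smallest number of actions for which double oracle can fail to converge, without ties, in a one-state game with a pure equilibrium?
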